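\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\rL}{\mathrm{L}}
\newcommand{\tr}{\operatorname{tr}}

\title{A Short Proof of the Stabilizability Criterion for Sampled Linear Systems with Control-linear Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheng and Chen proved that a linear system with control-linear noise and a periodically sampled state is mean-square feedback stabilizable if and only if a Riccati-type map, built from positive definite weights, has a fixed point. We give a short, self-contained proof that requires optimizing over only one sampling period. A fixed point is a quadratic form that a linear feedback contracts in expectation. If there is no fixed point, then the normalized Riccati iterates accumulate at a nonzero quadratic form whose expectation no sampled control can decrease from one sample to the next. We also recover the uniqueness and global attractivity of the fixed point, with a geometric rate, and the solutions of the associated optimal control problems.
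\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the It\^o system
\begin{equation}\label{eq:system}
\left\{
\begin{aligned}
dx_t & = Ax_t\,dt + Bu(t)(dt+\sigma\,dw_t),\\
y_{k\tau} & = x_{k\tau}, \quad k\in\N_0:=\{0,1,2,\ldots\},
\end{aligned}
\right.
\end{equation}
with state $x_t\in\R^n$, input $u(t)\in\R^m$, and deterministic initial state $x_0$. Here $w_t$ is a standard scalar Wiener process, $\sigma\in\R$, and $\tau>0$. The controller reads the state once every $\tau$ units of time and runs in open loop until the next reading. Since the noise scales with the input, as it does for electric thrusters~\cite{JCS}, every effort to steer the mean of the state is paid for in variance.

For systems with multiplicative noise whose state is always available, mean-square stabilizability is classically characterized by Riccati equations; see Willems and Willems~\cite{WW} in continuous time and De Koning~\cite{DK} in discrete time. For the sampled model, Jenson, Chen, and Scheeres~\cite{JCS} treated finite-horizon optimal control. Cheng and Chen~\cite{CC} then showed that~\eqref{eq:system} is mean-square feedback stabilizable exactly when an explicit map $f$ on the positive semidefinite cone has a fixed point (Theorem~\ref{thm:main} below).

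Their proof, the only earlier one that we know of, goes through optimal control. It identifies $f^N(0)$ with an $N$-period optimal cost and bounds this by the infinite-horizon cost of a stabilizing gain. That cost is shown to be finite by means of the spectrum of the closed-loop second-moment operator and its adjoint. Uniqueness of the fixed point then draws on both directions of the criterion and on the solutions of both the finite- and the infinite-horizon problems. This suggests the following:
\begin{description}
\item[Question:] {\it Can the criterion be read off from a single sampling period, without evaluating the cost of any stabilizing gain?}
\end{description}

We show that it can. One orthogonality identity expresses $f$ as a minimum over one period (Lemma~\ref{lem:one}), and each part of the criterion follows from this formula in a few lines. The main change is in the proof of necessity. We do not try to bound $f^N(0)$. If the sequence is unbounded, we divide the one-period inequality by $\tr f^N(0)$. The running cost disappears in the limit, and what remains is an obstruction to stabilization (Lemma~\ref{lem:obstruction}). Thus the criterion, uniqueness included, needs no multi-period control problem, no second-moment operator, and no spectral argument. The two optimal control theorems of~\cite{CC} follow afterwards from the same two lemmas and a telescoping sum.

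The ingredients have precedents. The statement of Lemma~\ref{lem:one} is the dynamic programming step of~\cite{CC}, which builds on~\cite{JCS}; we prove it by the textbook argument for minimum-norm control~\cite{Lue}. Iterating from $0$ and using the fixed point as a Lyapunov function are classical, and both appear in~\cite{CC}. Finding fixed points of a monotone map from its behavior at infinity is a theme of nonlinear Perron--Frobenius theory~\cite{GG,CS}. For unsampled systems with multiplicative noise, semidefinite matrices that limit the achievable decay rate are obtained in~\cite{JNW} from a nonlinear eigenvalue problem and in~\cite{LW} by convex separation. Our proof of convergence is the scaling argument for concave monotone maps~\cite{Kra,PC}, which Lincoln and Rantzer~\cite{LR} used for value iteration. The contribution here is the shorter route to the theorems of~\cite{CC}.

\section{Main Results}\label{sec:main}
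A \emph{gain} is an element of $\rL^2([0,\tau),\R^{m\times n})$. Let $\cU$ be the set of control laws
\begin{equation}\label{eq:law}
u(k\tau+s)=F_k(s)\,x_{k\tau},\qquad s\in[0,\tau),\quad k\in\N_0,
\end{equation}
where $F_0,F_1,\ldots$ are gains.

\begin{definition}
A gain $F$ is {\bf stabilizing} if the law~\eqref{eq:law} with $F_k=F$ for all $k$ gives $\lim_{t\to\infty}\bE\|x_t\|^2=0$ from every $x_0\in\R^n$. System~\eqref{eq:system} is {\bf mean-square feedback stabilizable} if it has a stabilizing gain.
\end{definition}

The four theorems below are those of~\cite{CC}, with the same numbering; only the bound~\eqref{eq:rate} is added. No assumption is made on $(A,B)$.

\subsection{Necessary and sufficient condition}
Write $\bS_n^+$ for the set of symmetric positive semidefinite $n\times n$ matrices, $\leq$ for the semidefinite order, and $\|z\|_P^2:=z^\top Pz$. Fix positive definite weights $L\in\R^{n\times n}$ and $R\in\R^{m\times m}$. For $P\in\bS_n^+$, set
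\begin{equation}\label{eq:defs}
\begin{aligned}
Q_P(s) & := R+\sigma^2B^\top e^{A^\top s}Pe^{As}B,\\
M_P & := \int_0^\tau e^{As}BQ_P^{-1}(s)B^\top e^{A^\top s}\,ds,\\
g(P) & := e^{A^\top\tau}P^{\frac12}\big(I+P^{\frac12}M_PP^{\frac12}\big)^{-1}P^{\frac12}e^{A\tau}.
\end{aligned}
\end{equation}
The Riccati-type map and its associated gain are
\begin{equation}\label{eq:fK}
f(P):=\tau L+g(P),\qquad K_P(s):=-Q_P^{-1}(\tau-s)B^\top e^{-A^\top s}g(P).
\end{equation}
The matrices inverted in~\eqref{eq:defs} are bounded below by $R$ and by $I$, so $f:\bS_n^+\to\bS_n^+$ is continuous and $K_P$ is bounded. A fixed point $W=f(W)$ satisfies $W\geq\tau L>0$. Since $L>0$, there is also a $\theta\in(0,1)$ with
\begin{equation}\label{eq:theta}
g(W)=W-\tau L\leq\theta W.
\end{equation}

\begin{theorem}\label{thm:conv}
Let $L,R>0$, and suppose that $f$ has a fixed point $W\in\bS_n^+$. Then $f^N(P)\to W$ for every $P\in\bS_n^+$, so there is no other fixed point. More precisely, if $\theta$ is as in~\eqref{eq:theta} and $b\geq0$ satisfies $P\leq(1+b)W$, then
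\begin{equation}\label{eq:rate}
(1-\theta^N)W\leq f^N(P)\leq(1+b\theta^N)W\qquad\mbox{for all }N\in\N_0.
\end{equation}
\end{theorem}

The main theorem is the following criterion.

\begin{theorem}\label{thm:main}
For system~\eqref{eq:system}:
\begin{enumerate}
\item If $f$ has a fixed point $W$ for some $L,R>0$, then the system is mean-square feedback stabilizable, and a stabilizing gain is
\[
K_W(s)=-Q_W^{-1}(\tau-s)B^\top e^{-A^\top s}(W-\tau L).
\]
\item If the system is mean-square feedback stabilizable, then $f$ has exactly one fixed point for each choice of $L,R>0$.
\end{enumerate}
\end{theorem}

\subsection{Connections with stochastic optimal control}
For $u\in\cU$ and $x_0=x$, the expected cost of the $k$th period is
\[
\ell_k:=\bE\Big[\tau\|x_{k\tau}\|_L^2+\int_{k\tau}^{(k+1)\tau}\|u(t)\|_R^2\,dt\Big].
\]
Given a terminal weight $P\in\bS_n^+$, put
\[
J(x,u;N):=\sum_{k=0}^{N-1}\ell_k+\bE\|x_{N\tau}\|_P^2,\qquad J(x,u):=\sum_{k=0}^\infty\ell_k.
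\]
We use two conventions that are implicit in~\cite{CC}. A minimizer must have finite cost. Uniqueness refers to the input process on the horizon in question, up to null sets, since different gains can produce the same input from a given~$x$.

\begin{theorem}\label{thm:finite}
Let $L,R>0$, $P\in\bS_n^+$, $N\in\N_0$, and $x\in\R^n$. The minimum of $J(x,\cdot\,;N)$ over $\cU$ is $x^\top f^N(P)x$. The unique minimizer is the law with gains $F_k=K_{f^{N-1-k}(P)}$, $0\leq k<N$.
\end{theorem}

\begin{theorem}\label{thm:infinite}
Let $L,R>0$.
\begin{enumerate}
\item If $f$ has a fixed point $W$, then for every $x\in\R^n$ the minimum of $J(x,\cdot)$ over $\cU$ is $x^\top Wx$. The unique minimizer is the law with $F_k=K_W$ for all~$k$.
\item If $J(x,\cdot)$ has a minimizer in $\cU$ for every $x\in\R^n$, then $f$ has exactly one fixed point.
\end{enumerate}
\end{theorem}

\section{Analysis and Proofs}\label{sec:proofs}
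The argument has three stages:
\begin{enumerate}
\item Subsection~\ref{ssec:one} writes $f$ as a minimum over one period. This is the only matrix computation in the paper.
\item Subsections~\ref{ssec:suff}--\ref{ssec:conv} deduce sufficiency, necessity, and uniqueness, independently of one another. This proves Theorems~\ref{thm:conv} and~\ref{thm:main}.
\item Subsection~\ref{ssec:oc}, which the criterion does not need, proves Theorems~\ref{thm:finite} and~\ref{thm:infinite}.
\end{enumerate}

\subsection{One sampling period}\label{ssec:one}
Started at $x$ and driven by a deterministic input $v\in\rL^2([0,\tau),\R^m)$, system~\eqref{eq:system} has the solution
\[
\xi_s(x,v):=e^{As}x+\int_0^se^{A(s-r)}Bv(r)\,(dr+\sigma\,dw_r),\qquad 0\leq s\leq\tau.
\]
By the Cauchy--Schwarz inequality and the It\^o isometry, $\bE\|\xi_s(x,v)\|^2\leq C(\|x\|^2+\|v\|_{\rL^2}^2)$, where $C$ depends only on $(A,B,\sigma,\tau)$.

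Under a law~\eqref{eq:law}, the increments of $w$ after time $k\tau$ are independent of $x_{k\tau}$. Hence, \emph{conditionally on $x_{k\tau}=x$, the state $x_{k\tau+s}$ is distributed as $\xi_s(x,F_kx)$}. In particular,
\begin{equation}\label{eq:between}
\bE\|x_{k\tau+s}\|^2\leq C\big(1+\|F_k\|_{\rL^2}^2\big)\,\bE\|x_{k\tau}\|^2,\qquad 0\leq s\leq\tau,
\end{equation}
and all second moments are finite by induction on $k$.

\begin{lemma}\label{lem:one}
For $P\in\bS_n^+$ and $x\in\R^n$, let
\[
c_P(x,v):=\int_0^\tau\|v(s)\|_R^2\,ds+\bE\|\xi_\tau(x,v)\|_P^2 .
\]
Then $c_P(x,v)\geq x^\top g(P)x$ for all $v\in\rL^2([0,\tau),\R^m)$, with equality if and only if $v=K_Px$ almost everywhere.
\end{lemma}

\begin{proof}
All integrals are over $[0,\tau]$. Put $\Phi(s):=e^{A(\tau-s)}B$ and $D(s):=Q_P(\tau-s)$, so that $D=R+\sigma^2\Phi^\top P\Phi$ and $M_P=\int\Phi D^{-1}\Phi^\top$. The mean of $\xi_\tau(x,v)$ is $\mu(v):=e^{A\tau}x+\int\Phi v$, and the It\^o isometry gives
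\[
c_P(x,v)=\|\mu(v)\|_P^2+\int\|v\|_D^2 .
\]
Let $q:=(I+P^{\frac12}M_PP^{\frac12})^{-1}P^{\frac12}e^{A\tau}x$ and $p:=P^{\frac12}q$. By~\eqref{eq:defs} and~\eqref{eq:fK}, we have $g(P)x=e^{A^\top\tau}p$ and $v^*:=K_Px=-D^{-1}\Phi^\top p$. Therefore
\[
P^{\frac12}\mu(v^*)=P^{\frac12}e^{A\tau}x-P^{\frac12}M_PP^{\frac12}q=q,
\]
and so $P\mu(v^*)=p$. It follows that, for every $v$,
\begin{equation}\label{eq:orth}
\mu(v^*)^\top P\mu(v)+\int v^{*\top}Dv=p^\top\Big(\mu(v)-\int\Phi v\Big)=p^\top e^{A\tau}x=x^\top g(P)x .
\end{equation}
Expanding the squares and applying~\eqref{eq:orth} to both $v$ and $v^*$, we get
\[
\|\mu(v)-\mu(v^*)\|_P^2+\int\|v-v^*\|_D^2=c_P(x,v)-x^\top g(P)x .
\]
Since $D\geq R>0$, the left-hand side is nonnegative and vanishes exactly when $v=v^*$ almost everywhere.
\end{proof}

Thus $x^\top g(P)x=\min_vc_P(x,v)$. As $c_P(x,v)$ is nondecreasing in $P$, the map $f$ is \emph{monotone}: $P\leq P'$ implies $f(P)\leq f(P')$.

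\subsection{Proof of Sufficiency}\label{ssec:suff}
Let $W=f(W)$. The equality case of Lemma~\ref{lem:one} and~\eqref{eq:theta} give
\[
\bE\|\xi_\tau(x,K_Wx)\|_W^2\leq c_W(x,K_Wx)=x^\top g(W)x\leq\theta\|x\|_W^2 .
\]
Under the gain $K_W$, conditioning on successive samples therefore yields $\bE\|x_{k\tau}\|_W^2\leq\theta^k\|x_0\|_W^2$. Since $W>0$, it follows from~\eqref{eq:between} that $\bE\|x_t\|^2\to0$ as $t\to\infty$. This is item~1 of Theorem~\ref{thm:main}. \hfill\qed

\subsection{Proof of Necessity}\label{ssec:nec}
When there is no fixed point, an inequality in the opposite direction holds for every input.

\begin{lemma}\label{lem:obstruction}
If $f$ has no fixed point, then there is an $X\in\bS_n^+$ with $\tr X=1$ such that
\begin{equation}\label{eq:obstruction}
\bE\|\xi_\tau(x,v)\|_X^2\geq\|x\|_X^2\qquad\mbox{for all }x\in\R^n\mbox{ and }v\in\rL^2([0,\tau),\R^m).
\end{equation}
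\end{lemma}

\begin{proof}
Since $0\leq f(0)$ and $f$ is monotone, the sequence $W_N:=f^N(0)$ is nondecreasing. If it were bounded, it would converge, and by continuity its limit would be a fixed point. Hence $\tr W_N\to\infty$. The matrices of trace one in $\bS_n^+$ form a compact set, so $W_N/\tr W_N$ converges along a subsequence to such a matrix $X$. For fixed $x$ and $v$, the inequality $W_N\leq f(W_N)$ and Lemma~\ref{lem:one} give
\[
\|x\|_{W_N}^2\leq\tau\|x\|_L^2+\int_0^\tau\|v(s)\|_R^2\,ds+\bE\|\xi_\tau(x,v)\|_{W_N}^2 .
\]
The left-hand side and the last term are linear in $W_N$, and the other two terms do not depend on~$N$. Divide by $\tr W_N$ and pass to the limit along the subsequence.
\end{proof}

Suppose that $f$ has no fixed point for some $L,R>0$, and take $X$ from the lemma. Under any $u\in\cU$, conditioning on $x_{k\tau}$ and applying~\eqref{eq:obstruction} shows that $\bE\|x_{k\tau}\|_X^2$ is nondecreasing in~$k$. Because $X\leq I$,
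\begin{equation}\label{eq:lower}
\bE\|x_{k\tau}\|^2\geq\|x_0\|_X^2\qquad\mbox{for all }u\in\cU\mbox{ and }k\in\N_0 .
\end{equation}
As $X\neq0$, the right-hand side is positive for some $x_0$, so no gain is stabilizing. This proves the existence claim in item~2 of Theorem~\ref{thm:main}. The uniqueness claim is part of Theorem~\ref{thm:conv}, proved next. \hfill\qed

\begin{remark}
Linearity of the control law plays no role in~\eqref{eq:lower}. It is enough that the input on each period $[k\tau,(k+1)\tau)$ be determined by the history up to time $k\tau$ and have finite expected energy: one conditions on that history and applies~\eqref{eq:obstruction}. So if such controls achieve $\bE\|x_t\|^2\to0$ from every initial state, then $f$ has a fixed point $W$ and the single gain $K_W$ achieves the same.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:conv}}\label{ssec:conv}
For $\lambda\geq0$, we have $c_{\lambda W}(x,v)-\lambda c_W(x,v)=(1-\lambda)\int_0^\tau\|v(s)\|_R^2\,ds$. Minimizing over $v$ gives $g(\lambda W)\geq\lambda g(W)$ if $\lambda\leq1$, and $g(\lambda W)\leq\lambda g(W)$ if $\lambda\geq1$. Hence, by~\eqref{eq:theta}, for $0\leq\alpha\leq1$ and $\beta\geq0$,
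\begin{align*}
f\big((1-\alpha)W\big) & \geq W-\alpha\,g(W)\geq(1-\alpha\theta)W,\\
f\big((1+\beta)W\big) & \leq W+\beta\,g(W)\leq(1+\beta\theta)W.
\end{align*}
Given $P\in\bS_n^+$, there is a $b\geq0$ with $0\leq P\leq(1+b)W$, because $W>0$. This is~\eqref{eq:rate} for $N=0$. Monotonicity of $f$ and the two displayed bounds, with $\alpha=\theta^N$ and $\beta=b\theta^N$, carry~\eqref{eq:rate} from $N$ to $N+1$. Thus $f^N(P)\to W$. If $P$ is itself a fixed point, this forces $P=W$. \hfill\qed

\subsection{Proofs of Theorems~\ref{thm:finite} and~\ref{thm:infinite}}\label{ssec:oc}
Fix $x_0=x$ and $u\in\cU$. For $S\in\bS_n^+$, define
\[
d_k(S):=\ell_k+\bE\|x_{(k+1)\tau}\|_S^2-\bE\|x_{k\tau}\|_{f(S)}^2
=\bE\big[c_S(x_{k\tau},F_kx_{k\tau})-x_{k\tau}^\top g(S)x_{k\tau}\big],
\]
where the equality comes from conditioning on $x_{k\tau}$. By Lemma~\ref{lem:one}, $d_k(S)\geq0$, with equality if and only if $u(k\tau+\cdot)=K_Sx_{k\tau}$ up to a null set. Taking $S=f^{N-1-k}(P)$ and summing over $k$, we obtain by telescoping
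\begin{equation}\label{eq:telescope}
J(x,u;N)=x^\top f^N(P)x+\sum_{k=0}^{N-1}d_k\big(f^{N-1-k}(P)\big).
\end{equation}
The sum is nonnegative. It vanishes exactly when $u$ obeys the feedback rule of Theorem~\ref{thm:finite} on each period, and by induction on $k$ this rule determines the state and the input. Theorem~\ref{thm:finite} follows.

For Theorem~\ref{thm:infinite}, note that $J(x,u)<\infty$ implies $\bE\|x_{k\tau}\|^2\to0$, since $L>0$. If $f$ has no fixed point, then~\eqref{eq:lower} rules this out for some $x$ and all $u\in\cU$. Together with Theorem~\ref{thm:conv}, this proves item~2.

For item~1, take $P=W$ in~\eqref{eq:telescope}:
\[
\sum_{k=0}^{N-1}\ell_k+\bE\|x_{N\tau}\|_W^2=x^\top Wx+\sum_{k=0}^{N-1}d_k(W).
\]
The law with $F_k=K_W$ has $d_k(W)=0$ for all $k$, so its cost is finite. For any law of finite cost, letting $N\to\infty$ gives $J(x,u)=x^\top Wx+\sum_{k=0}^\infty d_k(W)$. The minimum is therefore $x^\top Wx$, and it is attained exactly when every $d_k(W)$ vanishes, that is, when $u$ is the input generated by~$K_W$. \hfill\qed

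\begin{thebibliography}{99}

\bibitem{JCS}
E.~L. Jenson, X.~Chen, and D.~J. Scheeres. ``Optimal control of sampled linear systems with control-linear noise''. \emph{IEEE Control Systems Letters} 4.3 (2020), pp.~650--655.

\bibitem{WW}
J.~L. Willems and J.~C. Willems. ``Feedback stabilizability for stochastic systems with state and control dependent noise''. \emph{Automatica} 12 (1976), pp.~277--283.

\bibitem{DK}
W.~L. De Koning. ``Infinite horizon optimal control of linear discrete time systems with stochastic parameters''. \emph{Automatica} 18 (1982), pp.~443--453.

\bibitem{CC}
C.~Cheng and X.~Chen. ``Feedback stabilization for sampled linear systems with control-linear noise''. arXiv:2609.30438 (2026).

\bibitem{Lue}
D.~G. Luenberger. \emph{Optimization by Vector Space Methods}. Wiley, 1969.

\bibitem{GG}
S.~Gaubert and J.~Gunawardena. ``The Perron--Frobenius theorem for homogeneous, monotone functions''. \emph{Transactions of the American Mathematical Society} 356 (2004), pp.~4931--4950.

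\bibitem{CS}
R.~L.~G. Cavalcante and S.~Sta\'nczak. ``Spectral radii of asymptotic mappings and the convergence speed of the standard fixed point algorithm''. arXiv:1803.05671 (2018).

\bibitem{JNW}
H.~Jia, Y.-H. Ni, and G.~Wang. ``Stabilizing rate of stochastic linear systems with multiplicative noise''. arXiv:2512.06349 (2025).

\bibitem{LW}
Q.~L\"u and Y.~Wang. ``A unified Kalman-type classification of controllability for linear stochastic systems''. arXiv:2610.14975 (2026).

\bibitem{Kra}
M.~A. Krasnosel'ski\u{\i}. \emph{Positive Solutions of Operator Equations}. Noordhoff, 1964.

\bibitem{PC}
T.~Piotrowski and R.~L.~G. Cavalcante. ``The fixed point iteration of positive concave mappings converges geometrically if a fixed point exists: implications to wireless systems''. arXiv:2110.11055 (2021).

\bibitem{LR}
B.~Lincoln and A.~Rantzer. ``Relaxing dynamic programming''. \emph{IEEE Transactions on Automatic Control} 51.8 (2006), pp.~1249--1260.

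\end{thebibliography}

\end{document}
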